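# Can Monotone Approximation Increase Label Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone approximation changes as few class labels as possible so that a training set satisfies the monotonicity constraints. It serves as error correction, but it may also change correct labels. We ask whether it can leave more wrong labels than it found. Suppose that the attributes are independent and continuous, and that the labels of two classes are flipped with the same probability $\gamma<1/2$. We prove that the fraction of wrong labels after relabeling is at most $\gamma+o(1)$, uniformly in the number of attributes, the monotone target and the choice of an optimal solution. We locate the dimension at which the correction ceases to work, and we determine the limiting labels in that dimension for targets of small total influence. None of the three assumptions can be dropped: without any one of them, the noise can be multiplied by any factor below 2. The factor 2 is never exceeded.

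## 1 Introduction

Domain knowledge can be used to repair data as well as to constrain a model. Suppose that the class of an object should not decrease when its attributes increase. If one credit applicant is better than another on every criterion, but only the second was accepted, then one of the two decisions is suspect. *Monotone approximation* removes all such conflicts with the smallest number of label changes [1,2,3,4].

A conflict does not show which of its two labels is wrong. A few wrong labels can outvote a correct one, so the repaired data may contain more errors than the original data. Whether this happens has been examined by simulation. Kotłowski and Słowiński [1] drew objects uniformly from a cube, labeled them by a monotone function, and flipped each label with probability $\gamma$. Relabeling helped the four classifiers they tried, with a gain that faded as attributes were added. Feelders and Kolkman [5] found that relabeling almost always improved their artificial data sets, whereas Cano et al. [6] reported losses of accuracy on real data.

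The available theory concerns a fixed number $m$ of attributes and a sample size $n\to\infty$. Monotone approximation is then consistent [7,8], and rates are known for the related least squares estimator [9]. Growing dimension is treated in [10] for estimators that select a few attributes. These results do not cover the situation in which a positive fraction of the noise survives. There the errors removed and the errors created have the same order, and a bound with an unspecified constant cannot compare them. We know of no earlier theorem that makes this comparison.

We show that, in the model of [1], relabeling does not increase the noise asymptotically, *in any dimension and for any monotone target*. The outcome depends on

$$\Delta_n=\sqrt{2\pi m/e}\;n^{-1/m}.\tag{1}$$

Almost all noise is removed if $\Delta_n\to0$, and almost nothing is relabeled if $\Delta_n\to\infty$. The main case lies between these two, where we prove that the noise strictly decreases. We then show that the conclusion fails for dependent attributes, for discrete attributes, and for noise that depends on the class.

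Several ingredients come from the study of antichains. The scale $\sqrt m\,n^{-1/m}$ appears in Brightwell's lower bound for the width of a random order [11]. Kohayakawa and Kreuter [12] analyzed an analogous intermediate regime in the Boolean lattice. Gaussian coordinates and the decomposition into diagonal lines are used by Elvey Price and Park [13] for random antichains in fixed dimension. Lemma 3 combines the container idea of Kleitman and Winston [14], applied to antichains in [15], with sample compression [16]. Our last counterexample adapts Talagrand's random monotone functions [17].

## 2 Problem Statement

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. examples in $\mathbb R^m\times\{0,1\}$, and put $p(x)=P(y=1|x)$. We write $x\succeq x'$ if $x^j\ge x'^j$ for all $j$. A set is *upper* or *lower* if it is closed upwards or downwards in this order. All sets and functions are Borel.

A vector $d\in\{0,1\}^n$ is *monotone* if $x_i\succeq x_j$ implies $d_i\ge d_j$. A *monotone approximation* is a monotone vector $\hat d$ that differs from $(y_i)$ in the fewest positions. We denote this number of positions by $\mathrm{OPT}$ and put $\kappa=\mathbb E\,\mathrm{OPT}/n$. For a monotone target $f^*:\mathbb R^m\to\{0,1\}$, the fractions of wrong labels before and after relabeling are

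$$W_0=\tfrac1n\#\{i:y_i\ne f^*(x_i)\},\qquad W=\tfrac1n\#\{i:\hat d_i\ne f^*(x_i)\}.$$

Fix $0<\gamma<1/2$. The data in [1] satisfy three assumptions:

- **(A1)** The attributes are independent.
- **(A2)** Every attribute has a continuous distribution.
- **(A3)** $p(x)=\gamma$ if $f^*(x)=0$, and $p(x)=1-\gamma$ if $f^*(x)=1$.

Limits are taken as $n\to\infty$, possibly along a subsequence, and $m,p,f^*$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. Statements about $\hat d$ hold simultaneously for all monotone approximations.

A *conflict* is a pair $x_i\preceq x_j$ with $y_i=1$ and $y_j=0$. The following facts are standard.

**Lemma 1.** *$\mathrm{OPT}$ is the smallest number of objects whose removal leaves no conflict. Moreover, $\mathrm{OPT}/n-\kappa\to0$ in probability, and $W\le2W_0$ always.*

*Proof.* The objects that keep their labels have no conflict. Conversely, a set without conflicts extends to a monotone vector: give label 1 to exactly those objects that dominate one of its members labeled 1. Replacing one example therefore changes $\mathrm{OPT}$ by at most one, and the bounded differences inequality applies. Finally, $(f^*(x_i))$ is monotone, so $\mathrm{OPT}\le nW_0$ and $nW\le nW_0+\mathrm{OPT}\le 2nW_0$. □

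**Normal scores.** Under (A1) and (A2), increasing transformations of the attributes allow us to assume that $x$ has the standard Gaussian distribution $\mu$. We do so in Sections 3 and 4. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put

$$u=m^{-1/2}(1,\dots,1),\qquad z(x)=\langle x,u\rangle,\qquad w(x)=x-z(x)u.$$

The score $z(x)$ is standard normal and independent of $w(x)$. By a *line* we mean a set $w+\mathbb Ru$.

Let $\omega(t)=(et/\sqrt m)^m$, so that $n\,\omega(\Delta_n)=(2\pi e)^{m/2}$. Let $S=\{x:\big||x|-\sqrt m\big|\le m^{1/4}\}$, and note that $\mu(S)\to1$ as $m\to\infty$. We use three estimates:

$$\operatorname{vol}\{x'\succeq x: z(x')-z(x)\le t\}=(t\sqrt m)^m/m!\le\omega(t),\tag{2}$$

$$A\subseteq S,\ \operatorname{vol}A\le\omega(t)\quad\Longrightarrow\quad n\mu(A)\le e^{m^{3/4}}(t/\Delta_n)^m,\tag{3}$$

$$\operatorname{vol}\{|x|\le R\sqrt m\}\le n\,\omega(\Delta_n)R^m.\tag{4}$$

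The last two hold because the Gaussian density is at most $e^{m^{3/4}}(2\pi e)^{-m/2}$ on $S$, and at least $(2\pi e)^{-m/2}$ on the ball of radius $\sqrt m$.

## 3 Monotone Approximation in the Critical Dimension

In this section $\Delta_n\to\Delta\in(0,\infty)$, which forces $m\to\infty$. The function $p$ is arbitrary unless stated otherwise. Put

$$c=\Delta/2,\qquad \eta=|\Delta_n-\Delta|+m^{-1/8},\qquad B=\{|x|\le\sqrt m+2m^{1/4}\}.$$

We describe a relabeling by a lower set $L$, on which labels become 0, and an upper set $U$, on which they become 1. The pair $(L,U)$ is *admissible* if

$$\operatorname{vol}\{x'\in B\setminus U:x'\succeq x\}\le\omega(\Delta+\eta)\qquad\text{for every }x\notin L.\tag{5}$$

Its *cost* is $C(L,U)=\int_Lp\,d\mu+\int_U(1-p)\,d\mu$.

**Deformations.** Let $h:\mathbb R^m\times\mathbb R\to[-1,1]\cup\{\pm\infty\}$ be non-decreasing in both arguments. Define

$$L_h=\{x:x+h(x,z(x)+c)u\in L\},\qquad U_h=\{x:x+h(x,z(x)-c)u\in U\}.$$

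Here $x+\infty u$ counts as belonging only to $U$, and $x-\infty u$ as belonging only to $L$. Continuity of $h$ is not required, so $h$ can be built from an arbitrary monotone target.

**Lemma 2.** *Uniformly over $p$, admissible pairs and such functions $h$, we have $C(L_h,U_h)\ge\kappa-o(1)$.*

*Proof.* Let $\delta=2e\eta$ and $L^+=L_h+\delta u$. The set $L_h$ is lower, so integration along lines gives $\mu(L^+\setminus L_h)\le\delta$. We claim that

$$\operatorname{vol}\{x'\in S\setminus U_h:x'\succeq x\}\le2\omega(\Delta-\eta)\qquad\text{for every }x\notin L^+.\tag{6}$$

By (2), the points with $z(x')-z(x)\le\Delta-\delta$ contribute at most $\omega(\Delta-\eta)$. Let $A$ be the set of remaining points, and suppose that it is nonempty.

Put $x_0=x-\delta u$ and $h_0=h(x_0,z(x_0)+c)$. Then $x_0+h_0u\notin L$. Every $x'\in A$ satisfies $x'\succeq x_0$ and $z(x')-c>z(x_0)+c$, so

$$-\infty<h_0\le h(x',z(x')-c)<\infty.$$

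Hence the map $x'\mapsto x'+h(x',z(x')-c)u$ sends $A$ into

$$G=\{v\notin U:\ v\succeq x+h_0u,\ |v|\le\sqrt m+m^{1/4}+1\}.$$

It preserves each line and does not decrease distances on it. Therefore $\operatorname{vol}A\le\operatorname{vol}G$.

For large $m$, the set $G+[-\delta/\sqrt m,0]^m$ lies in $B\setminus U$, and all its points dominate $x_0+h_0u$. By (5) and the Brunn–Minkowski inequality,

$$(\operatorname{vol}G)^{1/m}+\delta/\sqrt m\le e(\Delta+\eta)/\sqrt m.$$

Thus $\operatorname{vol}G\le\omega(\Delta-\eta)$, which proves (6).

Now remove the objects outside $S$, those in $L^+$ with label 1, and those in $U_h$ with label 0. Their expected number is at most $nC(L_h,U_h)+o(n)$. By (3) and (6), the expected number of remaining conflicts is at most $2ne^{m^{3/4}}((\Delta-\eta)/\Delta_n)^m$. This is $o(n)$, because $\Delta-\eta\le\Delta_n-m^{-1/8}$. Remove one object from each remaining conflict and apply Lemma 1. □

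**Lemma 3.** *Let a bounded number of nonrandom events $E\subseteq\mathbb R^m\times\{0,1\}$ be given. There is a sequence $\varepsilon_n\to0$ such that, w.h.p., every $\hat d$ has an admissible pair of disjoint sets $L,U$ with the following properties:*

1. *$C(L,U)\le\kappa+\varepsilon_n$.*
2. *$\hat d_i=0$ for $x_i\in L$, $\hat d_i=1$ for $x_i\in U$, and at most $\varepsilon_nn$ other objects are relabeled.*
3. *The sample frequencies of $E\cap\{x\in L\}$ and $E\cap\{x\in U\}$ are within $\varepsilon_n$ of their probabilities.*

*Proof.* For a set $T$ of indices, let $U_T=\{x:x\succeq x_i\text{ for some }i\in T\}$. Let $L_T$ be the set of points at which the inequality in (5) fails for $U_T$. These sets are disjoint and form an admissible pair.

Start with $T=\emptyset$. As long as some object with $\hat d_i=1$ lies in $L_T$, add its index to $T$. Each step increases $\operatorname{vol}(U_T\cap B)$ by more than $\omega(\Delta+\eta)$. By (4), the process stops with

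$$|T|\le n(1+2m^{-1/4})^m\big(\Delta_n/(\Delta+\eta)\big)^m=o(n).$$

At that point $\hat d$ is 0 on $L_T$ and, by monotonicity, 1 on $U_T$.

There are $e^{o(n)}$ index sets satisfying this size bound. For each fixed $T$, the examples outside $T$ are independent of $(L_T,U_T)$. Hoeffding's inequality and a union bound give property 3, where we include the events $\{y=0\}$ and $\{y=1\}$.

Consequently $nC(L_T,U_T)+o(n)$ objects are relabeled inside $L_T\cup U_T$. By Lemma 2 with $h=0$, this is at least $n\kappa-o(n)$. The total number relabeled is $n\kappa+o(n)$ by Lemma 1. Properties 1 and 2 follow. □

Call a sequence of admissible pairs *nearly optimal* if $C(L,U)\le\kappa+o(1)$. By Lemma 3, it suffices to study deterministic nearly optimal sequences: for each $n$, we may choose a nearly worst pair among those with property 1.

**Thresholds on lines.** Define $r(w),s(w)\in[-\infty,\infty]$ by requiring that, up to endpoints,

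$$w+tu\in L\iff t<r(w)-c,\qquad w+tu\in U\iff t>s(w)+c.$$

We regard $r$ and $s$ as random variables, with $w=w(X)$ and $X\sim\mu$. The next lemma says that $r$ stochastically dominates $s$ in the limit.

**Lemma 4.** *There are random vectors $X\preceq X'$ such that $X\sim\mu$ and the laws of $X'$ and $X+\Delta u$ differ by $o(1)$ in total variation, with the following property. Put $w=w(X)$ and $w'=w(X')$. For every sequence of admissible pairs and every bounded, continuous, non-decreasing $\psi$,*

$$\mathbb E\big(\psi(s(w'))-\psi(r(w))\big)_+\to0.$$

*In particular, $\mathbb E\psi(s)\le\mathbb E\psi(r)+o(1)$.*

*Proof.* Put $\tau=\Delta+2\eta$ and $X'=X+\xi$, where $\xi$ is independent of $X$ and has i.i.d. exponential coordinates with mean $\tau/\sqrt m$.

To estimate total variation, condition each $\xi^j$ to be at most $\tau m^{-1/4}$. This changes the law by at most $me^{-m^{1/4}}$. Let $\zeta,\zeta'$ be independent copies of the conditioned variable $\xi^j-\tau/\sqrt m$. For large $m$ we have $|\zeta|\le1$, and both $\mathbb E\zeta$ and $\mathbb E\zeta^2$ are $O(1/m)$. The likelihood ratio of $X^j+\zeta$ with respect to $X^j$ has second moment

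$$\mathbb Ee^{\zeta\zeta'}\le1+(\mathbb E\zeta)^2+(\mathbb E\zeta^2)^2=1+O(m^{-2}).$$

The $\chi^2$-divergence of the product laws therefore tends to zero. Since $\tau\to\Delta$, the total variation claim follows. In particular, $X'\in B$ w.h.p.

The density of $\xi$ at $v\succeq0$ is $e^{m(1-z(v)/\tau)}/\omega(\tau)$. The variable $z(\xi)/\tau$ has mean 1 and variance $1/m$, so it exceeds $1-m^{-1/4}$ w.h.p. By (5),

$$P(X\notin L,\ X'\notin U)\le e^{m^{3/4}}\Big(\frac{\Delta+\eta}{\Delta+2\eta}\Big)^m+o(1)\to0.$$

Given $w$ and $\xi$, the score $z(X)$ is standard normal, and the event above occurs whenever $r(w)-c<z(X)<s(w')+c-z(\xi)$. Since $z(\xi)\to2c$ in probability, this proves the assertion for $\psi=\Phi(\cdot-c)$. Every other $\psi$ is a uniformly continuous non-decreasing function of this one. Finally, the laws of $w$ and $w'$ differ by $o(1)$ in total variation. □

Write

$$\varphi_\pm(\sigma)=\varphi(\sigma\pm c),\qquad \rho(q)=\frac1\Delta\ln\frac{1-q}{q},\qquad\rho=\rho(\gamma).$$

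Note that $\varphi_-(\sigma)=e^{\Delta\sigma}\varphi_+(\sigma)$.

**Lemma 5.** *Suppose that $\gamma\le p\le1-\gamma$. For a nearly optimal sequence and every $\delta>0$, we have $P(\max(|r|,|s|)>\rho+\delta)\to0$.*

*Proof.* Take $h(x,\sigma)=+\infty$ for $\sigma>\rho$, and $h=0$ otherwise. This replaces $r,s$ by $\min(r,\rho),\min(s,\rho)$. By Lemma 2 and then Lemma 4,

$$\begin{aligned}-o(1)&\le(1-\gamma)\,\mathbb E\int_\rho^{s\vee\rho}\varphi_+-\gamma\,\mathbb E\int_\rho^{r\vee\rho}\varphi_-\\&\le-\mathbb E\int_\rho^{r\vee\rho}\big(\gamma\varphi_--(1-\gamma)\varphi_+\big)+o(1).\end{aligned}$$

The last integrand is positive on $(\rho,\infty)$. Hence $P(r>\rho+\delta)\to0$ for all $\delta>0$, and Lemma 4 gives the same for $s$. The lower bounds follow symmetrically, using $h=-\infty$ for $\sigma<-\rho$ and $h=0$ otherwise. □

## 4 Reduction of Label Noise

Lemmas 3 and 5 show that almost all objects with $|z(x_i)|>\rho+c$ receive the label $1_{z(x_i)>0}$, whatever the target is. In the critical dimension, relabeling can therefore create a number of errors proportional to $n$. Our main result is that it removes more errors than it creates.

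**Theorem 1.** *Assume (A1)–(A3), with arbitrary monotone targets $f^*$.*

- *(a) If $\Delta_n\to0$, then $W\to0$ in probability.*
- *(b) If $\Delta_n\to\Delta\in(0,\infty)$, then there is $\delta>0$ such that $W\le\gamma-\delta$ w.h.p.*
- *(c) If $\Delta_n\to\infty$, then $\mathrm{OPT}/n\to0$ and $W\to\gamma$ in probability.*

*Proof.* **(a)** We use the classical grid argument [7] in Gaussian coordinates. Fix $\delta\in(0,1)$ and divide $\mathbb R^m$ into cubes of side $\delta/\sqrt m$. By (4), at most $n(2e\Delta_n/\delta^2)^m=o(n)$ cubes meet the ball of radius $\sqrt m/\delta$. The complement of this ball has measure at most $\delta^2$.

If the cube containing $x$ meets both an upper set $U$ and its complement, then $x+\delta u\in U$ and $x-\delta u\notin U$. Such points occupy length at most $2\delta$ on each line, so their measure is at most $\delta$. Thus every upper set lies between two members of a fixed family of $2^{o(n)}$ sets, whose measures differ by at most $2\delta$.

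Apply Hoeffding's inequality and a union bound, and let $\delta\to0$. The frequencies of $\{f(x)\ne y\}$ and $\{f(x)\ne f^*(x)\}$ then approach their probabilities uniformly over monotone $f$. The vector $\hat d$ extends to a monotone empirical risk minimizer, and the risk of $f$ is $\gamma+(1-2\gamma)\mu(f\ne f^*)$. Hence $W\to0$.

**(c)** Here $m\to\infty$. Fix $t>0$ and remove the objects outside $S\cap\{|z|\le t\}$. By (2) and (3), the expected number of remaining conflicts is at most $ne^{m^{3/4}}(2t/\Delta_n)^m=o(n)$. Thus $\kappa\le2\bar\Phi(t)+o(1)$ for every $t$. It remains to note that $|W-W_0|\le\mathrm{OPT}/n$.

**(b)** In $L$, only the labels equal to 1 change. This creates an error with probability $1-\gamma$ where $f^*=1$, and removes one with probability $\gamma$ where $f^*=0$. The situation in $U$ is symmetric. By Lemma 3, w.h.p. $W=\gamma+H+o(1)$, where

$$H=\int_L(f^*-\gamma)\,d\mu+\int_U(1-f^*-\gamma)\,d\mu.$$

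We must show that $\limsup H<0$ for every nearly optimal sequence. We construct a deformation that would lower the cost if $H$ were positive.

*Step 1: the deformation.* The Mills ratio $M=\bar\Phi/\varphi$ is positive and decreasing, and $M(t)<1/t$ for $t>0$. Put

$$k(q,\sigma)=qM(c-\sigma)-(1-q)M(c+\sigma),\qquad N(\sigma)=M(c-\sigma)-M(c+\sigma).$$

The function $k$ increases in both $q\in[0,1]$ and $\sigma$. For $q\in\{\gamma,1-\gamma\}$ we have $q(1-q)=\gamma(1-\gamma)$, and therefore

$$q\,\varphi_-k=q(2q-1)\Phi(\sigma-c)+\gamma(1-\gamma)\varphi_-N,\tag{7}$$

$$(1-q)\,\varphi_+k=-(1-q)(1-2q)\bar\Phi(\sigma+c)+\gamma(1-\gamma)\varphi_+N.\tag{8}$$

For a small fixed $\varepsilon>0$, take $h(x,\sigma)=\varepsilon k(p(x),\bar\sigma)$, where $\bar\sigma$ is the point of $[-\rho-2,\rho+2]$ nearest to $\sigma$. Consider a line with $|r|,|s|\le\rho+1$. By Lemma 5, the other lines have probability $o(1)$. The thresholds of $(L_h,U_h)$ on this line are $\tilde r=r+O(\varepsilon)$ and $\tilde s=s+O(\varepsilon)$. All implied constants depend only on $\gamma$ and $\Delta$.

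Parametrize the line by $\sigma=z+c$, and let $q$ be the left limit of $p$ at $\tilde r$. Points with $\sigma<\tilde r$ belong to $L_h$, which gives $r-\tilde r\ge\varepsilon k(q,\tilde r)$. Since $p$ is non-decreasing, for either sign of $r-\tilde r$ we have

$$\int_{\tilde r}^rp\,\varphi_-\ \ge\ q\int_{\tilde r}^r\varphi_-\ \ge\ \varepsilon q\,\varphi_-(\tilde r)k(q,\tilde r)-O(\varepsilon^2).$$

The function $p(2p-1)=(1-2\gamma)(f^*-\gamma)$ is at most $q(2q-1)$ to the left of $\tilde r$. By (7), the cost saved in $L$ on this line is therefore at least

$$\varepsilon\Big[(1-2\gamma)\int_{-\infty}^r(f^*-\gamma)\varphi_-+\gamma(1-\gamma)(\varphi_-N)(r)\Big]-O(\varepsilon^2).$$

Now parametrize the line by $\sigma=z-c$, and let $q$ be the right limit of $p$ at $\tilde s$. Then $s-\tilde s\le\varepsilon k(q,\tilde s)$, and

$$\int_{\tilde s}^s(1-p)\varphi_+\ \le\ (1-q)\int_{\tilde s}^s\varphi_+\ \le\ \varepsilon(1-q)\varphi_+(\tilde s)k(q,\tilde s)+O(\varepsilon^2).$$

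The function $(1-p)(1-2p)=(1-2\gamma)(1-f^*-\gamma)$ is at most $(1-q)(1-2q)$ to the right of $\tilde s$. By (8), the cost added in $U$ is at most

$$\varepsilon\Big[-(1-2\gamma)\int_s^\infty(1-f^*-\gamma)\varphi_++\gamma(1-\gamma)(\varphi_+N)(s)\Big]+O(\varepsilon^2).$$

We average over lines, noting that $\varphi_\pm N$ are bounded and have limits at $\pm\infty$. By Lemma 2, the net saving is at most $o(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$(1-2\gamma)H+\gamma(1-\gamma)J\le o(1),\qquad J=\mathbb E\big[(\varphi_-N)(r)-(\varphi_+N)(s)\big].\tag{9}$$

*Step 2: the sign of $J$.* Define $\psi=\varphi_-N$ on $[0,\infty)$ and $\psi=\varphi_+N$ on $(-\infty,0]$. This function is odd, bounded and continuous. Since $N$ and $\varphi_--\varphi_+$ both have the sign of $\sigma$, we have $\varphi_+N\le\psi\le\varphi_-N$. For $\sigma\ge0$,

$$\psi(\sigma)=\Phi(\sigma-c)-e^{\Delta\sigma}\bar\Phi(\sigma+c),\qquad\psi'(\sigma)=2\varphi_-(\sigma)\big(1-cM(\sigma+c)\big)>0.$$

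Thus $\psi$ is strictly increasing. Write

$$J=\mathbb E(\varphi_-N-\psi)(r)+\mathbb E[\psi(r)-\psi(s)]+\mathbb E(\psi-\varphi_+N)(s).\tag{10}$$

The outer terms are nonnegative, and the middle term is at least $-o(1)$ by Lemma 4. So (9) gives $H\le o(1)$.

*Step 3: strictness.* Suppose that $H\to0$ along a subsequence. Then all three terms of (10) tend to zero. The first integrand is positive for $r<0$, and the third is positive for $s>0$. With Lemma 5, this shows that $\min(r,0)$ and $\max(s,0)$ tend to zero in probability. The middle term then forces $r,s\to0$ in probability.

We may therefore replace the pair by $L=\{z<-c\}$, $U=\{z>c\}$. This pair is admissible by (2), and the replacement changes $C$ and $H$ by $o(1)$.

By Helly's theorem, we may assume that the non-decreasing functions $t\mapsto\mathbb Ef^*(w+tu)$ converge pointwise to a function $F$. Fix $\tau\ge0$ and apply Lemma 2 with $h(x,\sigma)=\varepsilon f^*(x-\tau u)$. Since $p=1-\gamma$ wherever $h>0$, we obtain in the limit

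$$(1-\gamma)\int_{-c-\varepsilon}^{-c}F(t-\tau)\varphi(t)\,dt\le\gamma\int_{c-\varepsilon}^cF(t-\tau)\varphi(t)\,dt.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $(1-\gamma)F((-c-\tau)^-)\le\gamma F(c-\tau)$.

Put $\alpha_-=F((-c)^-)$ and $\alpha_+=1-F(c^+)$. The choice $\tau=0$ gives $(1-\gamma)\alpha_-\le\gamma(1-\alpha_+)$, and $\tau\to\infty$ gives $F(-\infty)=0$. The symmetry $(x,y)\mapsto(-x,1-y)$ gives $(1-\gamma)\alpha_+\le\gamma(1-\alpha_-)$ and $F(\infty)=1$. Adding the two inequalities, we get $\alpha_-+\alpha_+\le2\gamma$. Hence

$$\lim H=\int_{-\infty}^{-c}F\varphi+\int_c^\infty(1-F)\varphi-2\gamma\Phi(-c)\le(\alpha_-+\alpha_+-2\gamma)\Phi(-c)\le0.$$

Because $F(-\infty)=0$ and $F(\infty)=1$, the first inequality is strict unless $\alpha_-=\alpha_+=0$. In that case the second is strict. This contradicts $H\to0$. □

Every sequence $\Delta_n$ has a subsequence converging in $[0,\infty]$, so the three cases combine into a uniform statement.

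**Corollary 1.** *Under (A1)–(A3), for every $\varepsilon>0$,*

$$\lim_{n\to\infty}\ \sup_{m,\,f^*}\ P(\text{some monotone approximation has }W>\gamma+\varepsilon)=0.$$

By (1), the transition from case (a) to case (c) occurs at $m\sim2\ln n/\ln\ln n$. In [1], the fading gain is attributed to sparseness of the dominance relation. However, almost every object is dominated by another as long as $m=o(\ln n)$ [18]. Relabeling thus stops well before a typical object becomes incomparable with all the others.

**The limiting labels.** When the label is asymptotically uncorrelated with the score $z$, the monotone approximation has an explicit form. This includes every $p$ that depends on $k=o(m)$ attributes, since then $|\mathbb E[z(x)p(x)]|\le\sqrt{k/m}$.

**Theorem 2.** *Assume (A1), (A2) and $\Delta_n\to\Delta\in(0,\infty)$. Let $p$ be monotone, with $\gamma\le p\le1-\gamma$ and $\mathbb E[z(x)p(x)]\to0$. Then, w.h.p., all but $o(n)$ objects satisfy*

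$$\hat d_i=\begin{cases}0&\text{if }z(x_i)<\rho(p(x_i))-\Delta/2,\\ 1&\text{if }z(x_i)>\rho(p(x_i))+\Delta/2,\\ y_i&\text{otherwise.}\end{cases}$$

*If (A3) also holds, then $W\to(1-\gamma)\bar\Phi(\rho+\Delta/2)+\gamma\bar\Phi(\rho-\Delta/2)$ in probability.*

*Proof.* The function $\bar p(t)=\mathbb Ep(w+tu)$ is non-decreasing. For independent standard normal $z,z'$ and $t>0$,

$$\mathbb E[z(x)p(x)]=\tfrac12\mathbb E\big[(z-z')(\bar p(z)-\bar p(z'))\big]\ge2t\,\bar\Phi(t)^2\big(\bar p(t)-\bar p(-t)\big).$$

Hence $\mathbb E|p(w+tu)-p(w)|=|\bar p(t)-\bar p(0)|\to0$ for every $t$. In the coupling of Lemma 4, it follows that $p(X)-p(w)$ and $p(X')-p(w')$ tend to zero in $L^1$. So does $p(X')-p(X)$, which is nonnegative and has vanishing mean.

The function $Q_q(\sigma)=q\Phi(\sigma-c)+(1-q)\bar\Phi(\sigma+c)$ has derivative $q\varphi_--(1-q)\varphi_+$, so its unique minimum on $[-\infty,\infty]$ is at $\rho(q)$. Apply Lemma 2 with $h=+\infty$ for $\sigma>\rho(p(x))$ and $h=-\infty$ otherwise. This gives

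$$\kappa\le\mathbb E\min_\sigma Q_{p(w)}(\sigma)+o(1).$$

On the other hand, a nearly optimal pair has cost

$$\mathbb EQ_{p(w)}(r(w))+\mathbb E\Big[(1-p(w))\big(\bar\Phi(s(w')+c)-\bar\Phi(r(w)+c)\big)\Big]+o(1).$$

The negative part of the second integrand has vanishing mean by Lemma 4. Therefore this integrand and $Q_{p(w)}(r(w))-\min Q_{p(w)}$ both tend to zero in $L^1$. By compactness of $[\gamma,1-\gamma]\times[-\infty,\infty]$, we obtain $r(w)-\rho(p(w))\to0$, and then $s(w')-\rho(p(w'))\to0$, in probability.

Thus $L$ and $U$ differ by measure $o(1)$ from the two regions in the statement, and Lemma 3 gives the rule. The formula for $W$ follows because $p(x)$ can be replaced by $p(w)$, which is independent of $z$. □

For example, with $\gamma=0.2$ the limit of $W$ is approximately $0.002$, $0.061$, $0.160$ and $0.198$ at $\Delta=1/2$, $1$, $2$ and $4$.

## 5 Necessity of the Assumptions

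Dropping any one of (A1)–(A3) makes the bound $W\le2W_0$ of Lemma 1 the best possible. In all the examples below, the distribution is monotonically constrained in the sense of [1], and $f^*$ is its Bayes classification function.

**Theorem 3.** *Let $\lambda<2$. In each of the following settings there are distributions for which $\liminf(\mathbb EW-\lambda\,\mathbb EW_0)>0$, whichever monotone approximation is chosen:*

- *(i) (A2) and (A3) hold, and $m=2$.*
- *(ii) (A1) and (A3) hold, and the attributes are binary.*
- *(iii) (A1) and (A2) hold, $p=\gamma$ where $f^*=0$, and $p=1$ where $f^*=1$.*

*Proof.* **(i), (ii)** Take $f^*\equiv1$ and $0<b<\gamma/(1-\gamma)$. For (i), let $t$ be uniform on $[0,1]$, and let $x=(t,t)$ with probability $b$ and $x=(1+t,2-t)$ otherwise. For (ii), take $m=n^3$ and $P(x^j=0)=b^{1/m}$. Then w.h.p. no two objects share a nonzero coordinate.

In both cases, $bn+o(n)$ objects form a chain (in (ii) they coincide), and the other objects form an antichain above it. Labeling the chain 0 and keeping the other labels costs $(1-\gamma)bn+o(n)$. If some object of the chain receives label 1, then the whole antichain does, at cost $\gamma(1-b)n+o(n)$. Every threshold on the chain costs at least $\gamma bn-o(n)$ in addition.

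Since $(1-\gamma)b<\gamma$, the first labeling is w.h.p. the unique optimum. Hence $W\to\gamma+(1-\gamma)b$, which is arbitrarily close to $2\gamma$.

**(iii)** Choose $m$ so that $\Delta_n\to\Delta$, and choose $\theta$ with

$$\beta=\frac{1-\gamma}{\gamma}e^{-\Delta\theta-\Delta^2/2}<1.$$

Put $v_0=\gamma\bar\Phi(\theta)$ and $v_1=(1-\gamma)\bar\Phi(\theta+\Delta)$. The ratio $v_1/v_0=\beta M(\theta+\Delta)/M(\theta)$ tends to $\beta$ as $\Delta\to0$ with $\beta$ fixed. We can therefore fix $\Delta$ and $\theta$ so that $v_0+v_1>\lambda v_0$.

*An auxiliary problem.* Suppose that $p=\gamma1_R$, where $\mu(R\triangle\{z>\theta\})\le\varepsilon$. We claim that w.h.p. every monotone approximation gives label 1 to a fraction of at least

$$v_0+v_1-6\varepsilon/(1-\beta)-o(1)\tag{11}$$

of the objects. For a nearly optimal pair, put $\ell=\int_Lp\,d\mu$ and $v=\int_U(1-p)\,d\mu$. Comparison with the admissible pair $(\{z<\theta\},\{z>\theta+\Delta\})$ gives $v+\ell\le v_1+\varepsilon+o(1)$.

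For $t\ge\theta$ we have $(1-\gamma)\varphi(t+\Delta)\le\beta\gamma\varphi(t)$. Lemma 4 with $\psi=(\Phi(\cdot-c)-\Phi(\theta))_+$ therefore gives

$$(1-\gamma)\,\mu(\{z>\theta+\Delta\}\setminus U)\le\beta\gamma\,\mu(L\cap\{z>\theta\})+o(1).$$

Thus $v\ge v_1-\beta\ell-\varepsilon-o(1)$, and so $\ell\le2\varepsilon/(1-\beta)+o(1)$. By Lemma 3, the final fraction of ones is $\gamma\mu(R)+v-\ell+o(1)$. This proves (11).

*The target.* We build the class $\{f^*=0\}$ from many copies of the auxiliary problem. Fix a large $a$, and let $\Pi$ be a Poisson process on $\mathbb R^m$ with intensity $(a/\sqrt m)^me^{-a(z(g)+a-\theta)}\,dg$. Set $f^*(x)=0$ exactly when some $g\in\Pi$ dominates $x$. The number of such points is Poisson with mean

$$\Lambda(x)=e^{-a(z(x)+a-\theta)}.$$

The constant $Z=\int\Lambda\,d\mu=e^{a\theta-a^2/2}$ does not depend on $n$.

For $g\in\Pi$, let $O_g=\{x\preceq g\}$, and let $R_g$ consist of the points of $O_g$ dominated by no other point of $\Pi$. The sets $R_g$ are disjoint. A point above $R_g$ lies either in $R_g$ or in $\{f^*=1\}$. On the latter upper set all labels are 1, and an optimal solution keeps them.

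Let $d$ be a monotone approximation of the objects in $R_g$ alone. Replacing $\hat d$ by $\hat d\vee d$ on $R_g$ preserves monotonicity, so it cannot lower the cost. On $R_g$, the costs of $\hat d\vee d$ and $\hat d\wedge d$ have the same sum as those of $\hat d$ and $d$. Hence $\hat d\wedge d$ is optimal on $R_g$. It follows that $nW$ is at least the sum, over $g$, of the smallest number of ones in a monotone approximation on $R_g$.

Adding the objects of the lower set $O_g\setminus R_g$, with label 0, does not affect these optimal solutions. We may thus study the problem on $O_g$ with $p=\gamma1_{R_g}$.

*Averaging.* Let $x\sim N(-au,I)$, and let $g-x$ have independent exponential coordinates with mean $\sqrt m/a$. Take $x$, $g-x$ and $\Pi$ independent. The Mecke formula [19] gives, for $G\ge0$,

$$\mathbb E\sum_{g'\in\Pi}\mu(O_{g'})\,G(g',\Pi\setminus\{g'\})=Z\,\mathbb EG(g,\Pi).\tag{12}$$

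Given $g$, the point $x$ has law $\mu(\cdot\,|O_g)$. The increasing maps $\tilde x^j=\Phi^{-1}(\Phi(x^j)/\Phi(g^j))$ turn this law into $\mu$.

The differences $\tilde x^j-x^j$ are i.i.d. with mean $a/\sqrt m$ and bounded fourth moments. They tend to zero in probability, because $g^j\to\infty$. Their variance therefore vanishes, and $z(\tilde x)-z(x)\to a$ in probability.

Also, $-\frac1m\mathbb E\ln\mu(O_g)=-\mathbb E\ln\Phi(g^1)\to0$, where uniform integrability follows from $g^1\ge x^1$. So w.h.p. $O_g$ contains $ne^{-o(m)}$ objects, and its parameter (1) tends to the same $\Delta$.

Given $x$ and $g$, the probability that $x\in R_g$ is $e^{-\Lambda(x)}$. The expected conditional measure of $R_g\triangle\{z(\tilde x)>\theta\}$ therefore tends to

$$\varepsilon_a=\int\big|\exp(-e^{-a(t-\theta)})-1_{t>\theta}\big|\varphi(t)\,dt.$$

The estimate (11) holds for arbitrary sequences of sets, so it can be applied conditionally on $g$, $\Pi$ and the number of objects in $O_g$. Together with (12), it gives, on average over $\Pi$,

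$$\mathbb EW\ge Z\big(v_0+v_1-6\varepsilon_a/(1-\beta)-o(1)\big).$$

On the other hand,

$$\mathbb EW_0=\gamma\int(1-e^{-\Lambda})\,d\mu=Z\gamma\int\frac{1-\exp(-e^{-a(t-\theta)})}{e^{-a(t-\theta)}}\,\varphi(t)\,dt.$$

As $a\to\infty$, dominated convergence gives $\varepsilon_a\to0$ and $\mathbb EW_0/Z\to v_0$. For a sufficiently large fixed $a$, the assertion thus holds on average over $\Pi$, with $W$ minimized over the optimal solutions. For each $n$, choose a realization of $\Pi$ for which $\mathbb EW-\lambda\mathbb EW_0$ is at least its average. □

## 6 Summary

With independent continuous attributes and symmetric label flips, monotone approximation does not increase the label noise asymptotically, in any dimension and for any monotone target. It removes almost all of the noise below the dimension $2\ln n/\ln\ln n$, a positive part in the critical range, and almost none above it. If independence, continuity or symmetry is dropped, it can nearly double the noise.

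These results concern two classes and give no rate of convergence. They also count wrong labels rather than measure the accuracy of a classifier trained afterwards. The distinction matters, because Theorem 2 shows that the remaining errors are systematic: they depend on the sum of all the normal scores, including those of irrelevant attributes.

## References

1. Kotłowski, W., Słowiński, R.: Statistical approach to ordinal classification with monotonicity constraints. In: ECML/PKDD Workshop on Preference Learning (2008)
2. Dykstra, R., Hewett, J., Robertson, T.: Nonparametric, isotonic discriminant procedures. Biometrika **86** (1999) 429–438
3. Chandrasekaran, R., Ryu, Y.U., Jacob, V.S., Hong, S.: Isotonic separation. INFORMS Journal on Computing **17** (2005) 462–474
4. Feelders, A., Velikova, M., Daniels, H.: Two polynomial algorithms for relabeling non-monotone data. Technical Report UU-CS-2006-046, Utrecht University (2006)
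5. Feelders, A., Kolkman, T.: Exploiting monotonicity constraints to reduce label noise: an experimental evaluation. In: IJCNN (2016) 2148–2155
6. Cano, J.R., Luengo, J., García, S.: Label noise filtering techniques to improve monotonic classification. Neurocomputing **353** (2019) 83–95
7. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
8. Kotłowski, W., Słowiński, R.: On nonparametric ordinal classification with monotonicity constraints. IEEE Transactions on Knowledge and Data Engineering **25** (2013) 2576–2589
9. Han, Q., Wang, T., Chatterjee, S., Samworth, R.J.: Isotonic regression in general dimensions. Annals of Statistics **47** (2019) 2440–2471
10. Gamarnik, D., Gaudio, J.: Sparse high-dimensional isotonic regression. arXiv:1907.01715 (2019)
11. Brightwell, G.: Random $k$-dimensional orders: width and number of linear extensions. Order **9** (1992) 333–342
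12. Kohayakawa, Y., Kreuter, B.: The width of random subsets of Boolean lattices. Journal of Combinatorial Theory A **100** (2002) 376–386
13. Elvey Price, A., Park, M.: The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371 (2026)
14. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Mathematics **41** (1982) 167–172
15. Balogh, J., Mycroft, R., Treglown, A.: A random version of Sperner's theorem. Journal of Combinatorial Theory A **128** (2014) 104–110
16. Littlestone, N., Warmuth, M.: Relating data compression and learnability. Manuscript (1986)
17. Talagrand, M.: How much are increasing sets positively correlated? Combinatorica **16** (1996) 243–258
18. Jacobovic, R., Zuk, O.: A phase transition for the probability of being a maximum among random vectors with general iid coordinates. Statistics and Probability Letters **199** (2023) 109847
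19. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
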